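# The Round Complexity of Quantization: Straight-Through Training Is Optimal Below a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

How many rounds of feedback from the loss are needed to quantize a model whose minimizer is already known? We answer this question for straight rivers of codimension $n$ in the river–valley–basin model of Li, Ma and Cui. Let $\sigma$ be the distance from the river at which nearest rounding lands, $R<\sigma$ the basin width, and $\gamma\le1/\sqrt2$ the ratio of the wall slope to the gradient bound. For fixed $\gamma$ and $R/\sigma$, and with $d\gg n\gg1$ weights, the minimax number of rounds is exactly
$$\left\lceil \frac{2\log(\sigma/R)}{-\log(1-\gamma^2)}\right\rceil$$
whenever the fraction is not an integer. The lower bound allows $e^{o(n)}$ queries per round and derivatives of every order. Straight-through training attains it with one gradient per round, at every bitwidth.

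This optimality ends at a cube-root threshold. With $M$ gradients per round, where a polynomial $M$ suffices, a new probing procedure recovers the entire river in $O((n/\log M)^{1/3})$ rounds, without convexity. For $d\ge n^2$ and $R\le\sigma/2$, these bounds determine the round complexity up to absolute constants.

## 1 Introduction

A pretrained network is usually converted to low precision in one of two ways. Post-training quantization (PTQ) rounds the weights using information collected around the checkpoint [11]. Quantization-aware training (QAT) repeatedly evaluates the loss at quantized weights and corrects a latent copy of them, most often through the straight-through estimator (STE) [2]. QAT is more accurate at low bitwidths, but it requires a long sequence of dependent gradient evaluations. The length of that sequence is chosen empirically [9].

Li, Ma and Cui [16] gave a geometric account of the difference. The checkpoint lies in a flat *basin* around a low-loss *river*. Local information can miss the surrounding *valley wall*, while a gradient taken at a rounded point on that wall detects it. They constructed a planar example on which a Hessian-based PTQ objective fails, and they bounded the first time at which STE enters the basin.

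Their account leaves open whether the cost of QAT is necessary. Higher derivatives, a large calibration batch or a better training rule might replace most of the STE steps. Classical optimization lower bounds do not exclude this, because they hide the minimizer, and here the minimizer is the input. Moreover, the recovery theorem of [16] needs a basin wider than the whole Euclidean rounding error. In that range every point of the river already rounds into the basin.

We study narrower basins, in which even an exact minimizer rounds onto the wall. We determine the smallest first-entry time achievable by *any* procedure that queries the loss. With $M$ queries per round, and in the parameter range of Corollary 3, it is
$$T^\star\asymp\frac1{\gamma^2}\,\log\min\left\{\frac\sigma R,\ 1+\gamma^2\Big(\frac n{\log M}\Big)^{1/3}\right\}.\tag{1}$$
Three results lead to this formula.

- **Repeated contact with the wall is necessary.** On a smooth landscape that is almost a round valley, each round reduces the attainable distance to the river by a factor essentially no better than $\sqrt{1-\gamma^2}$. This holds for every codebook. Work done in the interior of the basin gains nothing over nearest rounding (Theorem 1 and Corollary 1).
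- **STE attains this factor.** With geometrically decreasing step sizes, it matches the lower bound to the exact number of steps (Theorem 2 and Corollary 2).
- **Parallelism takes over at the cube root.** Polynomially many queries per round recover the river in $O((n/\log M)^{1/3})$ rounds, however narrow the basin is (Theorem 3).

### 1.1 Related Work

**PTQ and its limits.** When the sensitive directions are given and few, greedy and discrepancy-based methods round far better than nearest rounding [4, 18]. Saab, Zhang and Zhang [20] bound from below the calibration error that various formats can achieve. Our obstruction concerns information: a good codeword exists, but finding it takes many rounds.

**Theory of STE.** Earlier guarantees include [15, 23]. Xu, Li, Ma and Cui [22] analyze deployed weights under a model in which threshold-crossing probabilities are proportional to the update. Eamaz [10] identifies the jump-weighted threshold density, called $\chi$ below, and proves a uniform linear response for wide three-layer networks. Our Lemma 2 is a statement of this kind for a subspace of dimension up to $o(d)$. The step schedule, and its rate in the unquantized convex setting, are Goffin's [12]. To our knowledge, STE has not previously been shown to be round-optimal among all procedures.

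**Parallel query complexity.** Revealing a hidden object one piece per round goes back to Karp, Upfal and Wigderson [13] and Nemirovski [19]; see also [1, 7], and [8] for sampling. We use their general scheme with a new hard function whose minimizer is public. For nonsmooth convex minimization in dimension $n$, gradient descent remains optimal up to about $\sqrt n$ rounds [3]. Our threshold has the exponent $1/3$, which is also tight for bases of partition matroids [13, 14]. The procedure in Theorem 3 combines gradient spans, familiar from active subspaces [5], with the Gaussian overlap estimate behind annealed volume computation [6, 17]. Its new feature is that the annealing rate depends only on the number of directions found in the current round.

## 2 River–valley–basin Landscape and Query Model

Let $w_{\rm fp}\in\mathbb R^d$ be the checkpoint. Let $A\in\mathbb R^{n\times d}$ have orthonormal rows, which span the normal space $N$. We consider losses
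$$f(w)=\ell\big(A(w-w_{\rm fp})\big),$$
and call $\ell$ the *profile*. The river, the distance to it, and the basin are
$$\mathcal M=w_{\rm fp}+\ker A,\qquad D(w)=\|A(w-w_{\rm fp})\|,\qquad \mathcal T=\{w: D(w)\le R\}.$$

**Assumption 1 (Landscape).** The profile has a Lipschitz gradient, $\|\nabla\ell\|\le G$, and the following hold.

- **(Flat basin)** $|\ell(z)|\le c_\perp R$ for $\|z\|\le R$.
- **(River center)** $\ell(0)=0$ and $\nabla\ell(0)=0$.
- **(Valley wall)** $\langle\nabla\ell(z),z\rangle\ge c_\perp\|z\|$ for $\|z\|>R$.

This is the geometry of [16] with a straight, level river and an isotropic basin. Convexity is not assumed. Throughout,
$$\gamma=c_\perp/G\in(0,1/\sqrt2\,],\qquad \theta=\sqrt{1-\gamma^2}.$$

**Example 1 (Robust regression).** Let the rows of $A$ be whitened samples that $w_{\rm fp}$ interpolates. The pseudo-Huber loss $\ell(z)=\sum_i\big(\sqrt{R^2+z_i^2}-R\big)$ satisfies Assumption 1 with $c_\perp=1/\sqrt2$ and $G=\sqrt n$. Indeed, $0\le\ell(z)\le\|z\|^2/(2R)$ and $\langle\nabla\ell(z),z\rangle\ge\|z\|^2/\sqrt{R^2+\|z\|^2}$.

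A *procedure* knows $w_{\rm fp}$, a codebook $\mathcal Q\subset\mathbb R^d$, and the numbers $n,G,c_\perp,R$. In round $k=0,1,\dots$ it submits at most $M$ points of $\mathbb R^d$. At each point it receives the value of $f$ and all derivatives that exist. It may use randomness, earlier replies and unlimited computation. Its *first-entry time* is
$$\tau=\inf\{k:\text{round }k\text{ contains a point of }\mathcal Q\cap\mathcal T\}.$$
Thus $\tau$ counts the rounds of feedback used before a good codeword is proposed. STE is the procedure with $M=1$ that submits $q_k=Q(w_k)$, where
$$w_0=w_{\rm fp},\qquad w_{k+1}=w_k-\eta_k\nabla f(q_k).$$
For STE, $\tau$ is the quantity bounded in [16].

The next assumption is used for STE. Theorems 1 and 3 do not need it.

**Assumption 2 (Quantizer and checkpoint).** The map $Q$ rounds each coordinate to the nearest member of a fixed finite set of levels, and $\mathcal Q=Q(\mathbb R^d)$. The entries of $w_{\rm fp}$ are independent copies of a variable $\omega$ with finite variance and bounded density $p$. The density is Lipschitz near each rounding threshold and positive at one or more of them.

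Write $J_t$ for the jump of $Q$ at threshold $t$, and set
$$\sigma^2=n\,\mathbb E(Q(\omega)-\omega)^2,\qquad \chi=\sum_tJ_t\,p(t).$$
When $A$ is uniformly random and $n$ is large, $D(Q(w_{\rm fp}))$ concentrates at $\sigma$.

**Example 2 (Uniform grid).** Divide $[-1,1]$ into $2^b$ equal cells, take their centers as levels, and let $\omega$ be uniform on $[-1,1]$. Then $\sigma=2^{-b}\sqrt{n/3}$ and $\chi=1-2^{-b}$. Binary, ternary and FP4 grids with Gaussian weights also satisfy Assumption 2.

## 3 Quantization under a Budget of Rounds

We give the lower bound first, then the two procedures that match it. All proofs are in Appendix A.

### 3.1 Failure of Every Short Procedure

**Theorem 1 (Lower bound with a known minimizer).** *There is an absolute constant $C$ with the following property. Let $\epsilon,\zeta\in(0,1/4]$, and put $\bar\gamma=(1+\epsilon)\gamma$ and $\bar\theta=\sqrt{1-\bar\gamma^2}$. Let $T\ge0$ be an integer with*
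$$n\gamma^2\bar\theta^{2T}\ge C\epsilon^{-2}(T+1)^2\log\frac{M(T+1)}\zeta.\tag{2}$$
*Then there is a $C^\infty$ profile satisfying Assumption 1 such that:*

*(a) $\ell$ vanishes on $\{\|z\|\le(1-\epsilon)R\}$, and for all $z$,*
$$0\le\ell(z)-c_\perp(\|z\|-R)_+\le\epsilon c_\perp\|z\|.$$

*(b) Fix any checkpoint and any procedure, which may know $\ell$, and draw $A$ uniformly. With probability at least $1-\zeta$, every point $w$ submitted in a round $k\le T$ satisfies*
$$D(w)\ge(1-\epsilon)\,\bar\theta^{\,k}\sqrt{n/d}\;\|w-w_{\rm fp}\|.\tag{3}$$

The codebook enters only through $\|w-w_{\rm fp}\|\ge\operatorname{dist}(w_{\rm fp},\mathcal Q)$. The theorem therefore also covers learned scales, vector quantizers and sparse formats. By (a), it is a lower bound on the deployed loss too, since $f(w)\ge c_\perp(D(w)-R)$ and $\min f=0$.

Only rounds that come near the wall count. Call a round *active* if it contains a point with $D(w)>(1-\epsilon)R$.

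**Corollary 1 (Work inside the basin does not help).** *In the setting of Theorem 1, consider a procedure with any number of rounds and at most $M$ queries in total. With probability at least $1-\zeta$, inequality (3) holds for each $k\le T$ and every point submitted after at most $k$ active rounds.*

The case $k=0$ includes full-precision fine-tuning within $\{D\le(1-\epsilon)R\}$, followed by exact minimization of a Taylor surrogate of any order. In the worst case, no such pipeline improves on nearest rounding.

### 3.2 QAT Attains the Lower Bound

Put $\alpha=n/d$ and $\Lambda=\log(e/\alpha)$. Call $A$ *$\mu$-spread*, for $\mu\ge1$, if $\|Ay\|^2\le\mu\alpha\|y\|^2$ for every $y$ with at most $n$ nonzero entries. A uniformly random $A$ is $O(\Lambda)$-spread with high probability (Lemma 1).

**Theorem 2 (Recovery of narrow basins under STE).** *Under Assumption 2 there is a constant $K=K(Q,p)$ with the following property. Fix a $\mu$-spread matrix $A$ and a number $\beta$ with $\alpha^{1/4}\Lambda^{1/2}\le\beta\le1$. With probability at least $1-e^{-n}$ over $w_{\rm fp}$, the following holds for all profiles satisfying Assumption 1 and all $r$ with $D(q_0)\le r\le2\sigma$. STE with step sizes*
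$$\eta_k=\frac{\gamma r}{\chi G}\,\theta^k$$
*has $\tau\le T$ whenever*
$$r\theta^T+K\sqrt\mu\,\beta\sigma/\gamma\le R.\tag{4}$$
*The same holds for mildly curved rivers. In the definitions of $f$, $D$ and $\mathcal T$, one may replace $A(w-w_{\rm fp})$ by any $C^1$ map $\Phi(w)$ satisfying $\|\nabla\Phi-A\|_{\rm op}\le\gamma\alpha^{1/4}\beta^{3/2}/K$ on the ball of radius $K(nd)^{1/4}$ around $q_0$.*

For a random straight river, Theorem 2 reaches widths of order $\sigma\alpha^{1/4}\Lambda/\gamma$. The recovery theorem of [16] requires $R>2\rho/\gamma$, where $\rho$ bounds the Euclidean rounding error. That is a width of order at least $\sigma\alpha^{-1/2}/\gamma$.

### 3.3 Parallel Probing beyond the Cube-Root Threshold

Define
$$B=(n/\log M)^{1/3}.$$
For $T\asymp\gamma^{-2}$, condition (2) restricts Theorem 1 to $T\lesssim B$. The next theorem shows that this restriction is inherent.

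**Theorem 3 (Recovery of the river).** *There is an absolute constant $C$ such that, if $(n/\gamma)^C\le M\le e^{\sqrt n}$, some procedure using only gradients has the following property. For every checkpoint, every $A$ and every profile satisfying Assumption 1, it determines $\mathcal M$ exactly within*
$$C\gamma^{-2}\log(1+\gamma^2B)\le CB$$
*rounds, with probability at least $1-1/n$. The same bound then holds for $\tau$, for every finite codebook that meets the basin.*

The procedure samples gradients under a Gaussian probe centered at $w_{\rm fp}$. Suppose a round finds $m$ new normal directions. We show that the probe can then be widened in all undiscovered directions by a factor of about $1+\sqrt{(\log M)/m}$, with almost no change in its mean loss. The valley wall limits the total widening, and the codimension limits the sum of the values of $m$. Balancing these two budgets gives the cube root.

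### 3.4 The Minimax First-Entry Time

Draw $w_{\rm fp}$ as in Assumption 2, with $Q$ and $p$ fixed, and draw $A$ uniformly and independently. Let $T^\star$ be the least $T$ for which a single procedure achieves $\mathbb P(\tau\le T)\ge2/3$ for every profile satisfying Assumption 1.

**Corollary 2 (Exact optimality of STE).** *Fix $\gamma$ and $R/\sigma\in(0,1)$ such that $t=\log(\sigma/R)/\log(1/\theta)$ is not an integer. Let $n\to\infty$ with $n=o(d)$ and $\log M=o(n)$. Then, for all large $n$,*
$$T^\star=\lceil t\rceil.$$
*STE has $\tau\le\lceil t\rceil$ with probability tending to one. For suitable profiles, every procedure has $\tau\ge\lceil t\rceil$ with probability tending to one.*

The second corollary lets $\gamma$ and $R/\sigma$ vary with the dimension.

**Corollary 3 (Round complexity).** *Let $n$ be sufficiently large, $d\ge n^2$, $R\le\sigma/2$, and let $M$ be as in Theorem 3. Suppose the basin contains a codeword with probability at least $3/4$. Then (1) holds with absolute constants.*

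## 4 Discussion

These results give minimax answers to the three questions that open [16]. First, PTQ from information inside the basin fails once $R$ falls below $\sigma$. Second, pretraining provides the starting distance $\sigma$. In the regime of Corollary 2, it does not improve the subsequent rate, which is the one Goffin's method achieves without knowing the minimizer. Third, full-precision fine-tuning cannot substitute for QAT, because the scarce resource is the number of successive visits to the wall.

The results also assign a cost to precision. In Example 2, removing one bit doubles $\sigma$. In the regime of Corollary 2, this adds $\log2/\log(1/\theta)$ rounds up to rounding, which is about $1.39/\gamma^2$ for small $\gamma$.

**Limitations.** The matching bounds concern straight, level rivers with isotropic basins. The lower bound applies to any larger class, but Theorem 2 permits only mild curvature and Theorem 3 permits none. Theorem 2 assumes independent checkpoint entries that do not depend on the normal space. Theorem 3 needs exact gradients, and its final codeword search is not claimed to be efficient. The smoothness constant of the hard profile depends on $\epsilon$, $\gamma$ and $T$. Finally, the lower bound is a worst-case statement about queries to the loss. It does not prevent Hessians or internal activations from being informative on a particular network.

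## A Proofs in Section 3

Constants $C,c>0$ may change between lines. They are absolute, except in Lemma 2 and the proof of Theorem 2, where they may depend on $Q$ and $p$. We use volumetric bounds for nets and three standard facts [21].

- **(F1)** If $P$ projects $\mathbb R^{d'}$ onto a uniformly random $m$-dimensional subspace and $0<t\le1$, then for fixed $x$ we have $e^{-t}\frac m{d'}\|x\|^2\le\|Px\|^2\le e^t\frac m{d'}\|x\|^2$, except with probability $2e^{-cmt^2}$.
- **(F2)** A sum of independent centered variables, bounded by $b$ in absolute value and with total variance $v$, exceeds $\sqrt{2vt}+bt$ with probability at most $e^{-t}$.
- **(F3)** A standard Gaussian vector in $\mathbb R^m$ has norm above $\sqrt m+t$ with probability at most $e^{-t^2/2}$. A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t$ with probability at most $2e^{-cdt^2}$.

### A.1 Proofs of Theorem 1 and Corollary 1

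**Step 1: Successive estimates of the distance.** Put $n_0=n$. For $j<T$, let $m_j=\lceil\bar\gamma^2n_j\rceil$ and $n_{j+1}=n_j-m_j$. Let $m_T=n_T$. Since $n_{j+1}\ge\bar\theta^2n_j-1$, condition (2) gives
$$n_j\ge n\bar\theta^{2j}-j\ge(1-\epsilon)n\bar\theta^{2j},\qquad m_j\ge\bar\gamma^2n_j\ge\tfrac12n\gamma^2\bar\theta^{2T}.\tag{5}$$
Split $z\in\mathbb R^n$ into blocks $z_0,\dots,z_T$ of sizes $m_0,\dots,m_T$, and define
$$h_j(z)^2=\sum_{i<j}\|z_i\|^2+\frac{n_j}{m_j}\|z_j\|^2.$$
The seminorm $h_j$ estimates $\|z\|$ from blocks $0,\dots,j$. It is $1/\bar\gamma$-Lipschitz, and $h_T(z)=\|z\|$.

We combine the estimates so that each is ignored unless it disagrees with its predecessors. Let $s=\epsilon/8$ and $\delta=s/(2T+2)$. For $1\le j\le T$, choose a smooth odd function $\psi_j$ with $0\le\psi_j'\le1$ that is the identity on $[0,(2j-1)\delta]$ and constant on $[2j\delta,\infty]$. Set
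$$H_0=h_0,\qquad H_j=h_j\exp\psi_j\big(\log(H_{j-1}/h_j)\big),\qquad H=H_T.$$
Here $\log0=-\infty$, and $H_j=0$ wherever $h_j=0$. Each $H_j$ is positively homogeneous of degree one, depends only on $z_0,\dots,z_j$, and satisfies
$$e^{-2j\delta}h_j\le H_j\le e^{2j\delta}h_j.\tag{6}$$
In particular, $e^{-s}\|z\|\le H(z)\le e^s\|z\|$.

The function $H$ is smooth at every $z\ne0$. To see this, let $i$ index the first nonzero block of $z$. Then $h_i,\dots,h_T$ are smooth and positive near $z$. If $i>0$, then (6) shows that $H_{i-1}/h_i$ tends to zero at $z$, so $H_i$ is locally a constant multiple of $h_i$. If $i=0$, then $H_i=h_i$. In both cases $H_i,\dots,H_T$ are successively smooth and positive near $z$.

Where $z_0\neq0$, writing $t=\log(H_{j-1}/h_j)$, we have
$$\nabla H_j=\psi_j'(t)\,e^{\psi_j(t)-t}\,\nabla H_{j-1}+\big(1-\psi_j'(t)\big)e^{\psi_j(t)}\,\nabla h_j.$$
Whenever $\psi_j'(t)\ne0$, we have $|\psi_j(t)-t|\le\delta$. Induction gives $\|\nabla H_j\|\le e^{2j\delta}/\bar\gamma$. By continuity, $\|\nabla H\|\le e^s/\bar\gamma$ on $\mathbb R^n\setminus\{0\}$.

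**Step 2: The profile.** Choose a smooth $\phi$ that vanishes on $(-\infty,e^{-2s}R]$ and satisfies $0\le\phi'\le e^sc_\perp$, with $\phi'=e^sc_\perp$ on $[e^{-s}R,\infty)$. Put $\ell=\phi\circ H$.

This function is nonnegative and vanishes for $\|z\|\le e^{-3s}R$, and $e^{-3s}\ge1-\epsilon$. It is therefore smooth everywhere. Its Hessian is bounded, because $H$ is homogeneous and $\phi''$ has compact support. Also,
$$\|\nabla\ell\|\le e^{2s}c_\perp/\bar\gamma\le G.$$
For $\|z\|\ge R$, Euler's identity gives
$$\langle\nabla\ell(z),z\rangle=e^sc_\perp H(z)\ge c_\perp\|z\|.$$
Integrating along rays yields $\ell(z)\ge c_\perp(\|z\|-R)_+$. For $\|z\|\ge e^{-3s}R$,
$$\ell(z)\le c_\perp\big(e^{2s}\|z\|-e^{-s}R\big)\le c_\perp(\|z\|-R)+c_\perp\big(e^{2s}-1+se^{3s}\big)\|z\|.$$
The last bracket is at most $\epsilon$. This proves (a) and Assumption 1.

**Step 3: Agreement hides the later blocks.** Suppose that $h_k(z),\dots,h_T(z)$ are positive and
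$$|\log(h_j(z)/h_{j-1}(z))|<\delta\qquad(k<j\le T).\tag{7}$$
These conditions persist on a neighborhood of $z$. There, (6) gives $|\log(H_{j-1}/h_j)|<(2j-1)\delta$, so $H_j=H_{j-1}$ for every $j>k$. Hence $H=H_k$ near $z$.

**Step 4: One block per round.** Fix the randomness of the procedure, and let $A_0,\dots,A_T$ be the row blocks of $A$. Consider a simulated run whose round $k$ is answered using
$$f_k(w)=\phi\big(H_k(A(w-w_{\rm fp}))\big).$$
The queries in round $k$ of this run depend only on $A_0,\dots,A_{k-1}$. Condition on these blocks.

Take a query $w_{\rm fp}+\xi$, and let $\xi'$ be the projection of $\xi$ onto the orthogonal complement of their rows. This complement has dimension $d_k=d-n+n_k$. For each $j\ge k$, the rows of $A_j$ span a uniformly random $m_j$-dimensional subspace of it. By (F1),
$$e^{-\delta/2}\frac{m_j}{d_k}\|\xi'\|^2\le\|A_j\xi\|^2\le e^{\delta/2}\frac{m_j}{d_k}\|\xi'\|^2\tag{8}$$
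except with probability $2e^{-cm_j\delta^2}$. There are at most $M(T+1)^2$ choices of round, query and block. By (2) and (5), all the inequalities (8) hold with probability at least $1-\zeta$.

Work on this event. Since $m_k+\dots+m_{j-1}+n_j=n_k$, every $h_j(A\xi)^2$ with $j\ge k$ is within a factor $e^{\delta/2}$ of the same number,
$$\|\xi-\xi'\|^2+\frac{n_k}{d_k}\|\xi'\|^2\ \ge\ \frac{n_k}d\|\xi\|^2.$$
If $\xi\neq0$, then (7) holds at $A\xi$, so $f=f_k$ near the query. If $\xi=0$, both functions vanish near the query. By induction on $k$, the true and simulated runs coincide. Taking $j=T$ gives $D(w)^2\ge e^{-\delta/2}(n_k/d)\|\xi\|^2$, and (5) yields (3). ∎

**Proof of Corollary 1.** We build a second procedure. In each of its rounds, it runs the given procedure from the current state with all replies set to zero, and submits the resulting points, at most $M$, as one batch. With the true replies, it then advances the given procedure through the first round that has a nonzero reply.

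By (a), a round with a nonzero reply is active. A point submitted after at most $k$ active rounds therefore appears in one of the rounds $0,\dots,k$ of the second procedure. Apply Theorem 1. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *If $A$ is $\mu$-spread, then every $y\in\mathbb R^d$ satisfies*
$$\|Ay\|\le\sqrt{\mu/d}\,\big(\sqrt n\,\|y\|+\|y\|_1\big).\tag{9}$$
*For a unit vector $x\in N$, the $n$ entries of largest magnitude have joint norm at most $\sqrt{\mu\alpha}$, and all others have magnitude at most $\sqrt{\mu/d}$. A uniformly random $A$ is $C\Lambda$-spread with probability at least $1-e^{-n}$.*

*Proof.* Sort the entries of $y$ by magnitude into groups of $n$. The Euclidean norm of each group after the first is at most $n^{-1/2}$ times the $\ell_1$ norm of the preceding group. Summing over groups gives (9). The second claim holds because every set of $n$ columns of $A$ has operator norm at most $\sqrt{\mu\alpha}$.

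For the last claim, apply (F3) to $\langle a,Ay\rangle$ for fixed unit vectors $a,y$, with $t^2=C\alpha\Lambda$. Take a union bound over at most $e^{n\Lambda}$ supports and two $1/4$-nets of size at most $9^n$. Each operator norm is then at most $2t$. ∎

The next lemma shows that the normal component of the deployed weights responds almost linearly to the latent weights.

**Lemma 2.** *In the setting of Theorem 2, put $\nu=\alpha^{1/4}\beta^{3/2}\sqrt n$. With probability at least $1-e^{-n}$, the following holds for all $u\in N$ with $\|u\|\le6\sigma/\chi$ and all $v\in\mathbb R^d$ with $\|v\|\le\nu$. The vector $y=Q(w_{\rm fp}+u+v)-Q(w_{\rm fp})$ satisfies*
$$\|Ay-\chi Au\|\le C\beta\sqrt{\mu n},\qquad\|y\|\le C(nd)^{1/4}.$$

*Proof.* Let $s=\beta\sqrt\alpha$. The bounds on $\beta$ give $n\Lambda\le sd\le\sqrt{nd}$. Take a $\nu$-net $\mathcal U$ of the admissible vectors $u$, of size at most $e^{Cn\Lambda}$. Take also a $1/2$-net $\mathcal X$ of the unit sphere of $N$, of size at most $5^n$. Each use of (F2) below has $t=C'n\Lambda$, with $C'$ large enough that the total failure probability over both nets is at most $e^{-n}$.

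Fix $u\in\mathcal U$ and put $y^u=Q(w_{\rm fp}+u)-Q(w_{\rm fp})$. Its entries are independent and bounded, and $\mathbb P(y^u_i\ne0)\le C|u_i|$. Note that $\|u\|\le C\sqrt n$ and $\|u\|_1\le C\sqrt{nd}$.

*Mean.* We have $\mathbb Ey_i^u=\sum_tJ_t\int_{t-u_i}^tp$, so $|\mathbb Ey_i^u-\chi u_i|\le C\min\{|u_i|,u_i^2\}$. By (9),
$$\|A(\mathbb Ey^u-\chi u)\|\le C\sqrt{\mu\alpha n}.$$

*Fluctuation.* For $x\in\mathcal X$, consider $\langle x,y^u-\mathbb Ey^u\rangle$. The $n$ largest entries of $x$ contribute at most $C\sqrt{\mu\alpha n}$. The other summands are bounded by $C\sqrt{\mu/d}$, and their total variance is at most $C(\mu/d)\|u\|_1\le C\mu\sqrt\alpha$. By (F2), they contribute at most
$$C\sqrt{\mu n}\,\big(\alpha^{1/4}\Lambda^{1/2}+\alpha^{1/2}\Lambda\big)\le C\beta\sqrt{\mu n}.$$
Maximizing over $\mathcal X$ and adding the mean gives $\|Ay^u-\chi Au\|\le C\beta\sqrt{\mu n}$.

*Counts.* By (F2), $y^u$ has at most $C\sqrt{nd}$ nonzero entries. Likewise, at most $Csd$ entries of $w_{\rm fp}+u$ lie within $s$ of a threshold.

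Now take arbitrary admissible $u,v$. Write $u+v=u'+v'$ with $u'\in\mathcal U$, $\|u-u'\|\le\nu$ and $\|v'\|\le2\nu$. At most $4\nu^2/s^2=4sd$ entries of $v'$ exceed $s$ in magnitude. Hence $y-y^{u'}$ has at most $Csd$ nonzero entries, each bounded by $C$. By (9),
$$\|A(y-y^{u'})\|\le Cs\sqrt{\mu d}=C\beta\sqrt{\mu n}.$$
Since $\nu\le\beta\sqrt n$, the first claim follows. The second holds because $y$ has at most $C\sqrt{nd}$ nonzero entries. ∎

**Proof of Theorem 2.** We treat a general $\Phi$ and work on the event of Lemma 2. Assume $R<r$, since otherwise $\tau=0$. Put $z_k=\Phi(q_k)$, $g_k=\nabla\ell(z_k)$ and $r_k=r\theta^k$. Write $w_k=w_{\rm fp}+u_k+v_k$, where
$$u_k=-\sum_{j<k}\eta_jA^\top g_j,\qquad v_k=-\sum_{j<k}\eta_j(\nabla\Phi(q_j)-A)^\top g_j.$$
The auxiliary sequence $x_k=z_0+\chi Au_k$ satisfies $x_{k+1}=x_k-\gamma r_kg_k/G$.

Whenever Lemma 2 applies to $(u_k,v_k)$, the point $q_k$ lies in the ball specified in the theorem, provided $K$ is large. Integrating $\nabla\Phi$ from $q_0$ to $q_k$ then gives
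$$\|z_k-x_k\|\le C\beta\sqrt{\mu n}+C\alpha^{1/4}\beta^{3/2}(nd)^{1/4}\le E:=C_1\sqrt\mu\,\beta\sigma.\tag{10}$$
Here $C_1$ does not depend on $K\ge1$. Put $F=2E/\gamma$ and take $K\ge7C_1$. Then (4) gives $r_T+3F+E\le R$.

We show by induction that, if $q_0,\dots,q_{k-1}\notin\mathcal T$, then $\|x_k\|\le r_k+3F$ and Lemma 2 applies at step $k$. The norm bound holds for $k=0$. Given the norm bound at step $k$,
$$\chi\|u_k\|=\|x_k-x_0\|\le2r+3F\le3r\le6\sigma.$$
Also $\sum_j\eta_jG=\gamma r/(\chi(1-\theta))\le4\sigma/(\chi\gamma)$. The earlier points $q_j$ lie in the ball, so $\|v_k\|\le\nu$ for large $K$. Thus Lemma 2 applies and (10) holds.

If $q_k\notin\mathcal T$, the wall condition gives
$$\langle g_k,x_k\rangle/G\ge\gamma\|z_k\|-E\ge\gamma(\|x_k\|-F).$$
With $a=\|x_k\|\in[0,r_k+3F]$, we obtain
$$\|x_{k+1}\|^2\le a^2-2\gamma^2r_k(a-F)+\gamma^2r_k^2.$$
The right side is convex in $a$. Its values at the two endpoints are
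$$\gamma^2r_k^2+2\gamma^2r_kF\qquad\text{and}\qquad\theta^2r_k^2+(2+4\theta^2)r_kF+9F^2.$$
Both are at most $(\theta r_k+3F)^2$, because $\gamma\le\theta$ and $2+4\theta^2\le6\theta$ for $\theta\in[1/2,1]$. This closes the induction.

Consequently, if no entry occurs before step $T$, then $\|z_T\|\le r_T+3F+E\le R$. ∎

### A.3 Proof of Theorem 3

Translate so that $w_{\rm fp}=0$. Write $P_V$ for the orthogonal projection onto a subspace $V$, and put $\lambda=\log M$. All gradients lie in $N$. Integrating the wall condition along rays and using flatness gives
$$f(x)\ge c_\perp(\|P_Nx\|-2R).\tag{11}$$

The procedure maintains the span $W\subseteq N$ of all gradients seen, and stops when $\dim W=n$. In each round it queries $M$ independent samples from a distribution chosen using the past. Call the round *good* if, given its outcome, the gradient at a fresh sample lies outside the updated span with probability at most $M^{-1/2}$.

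Among $M+1$ vectors in $N$, at most $n$ lie outside the span of the others. By exchangeability, the expected probability of such a miss is at most $n/(M+1)$. By Markov's inequality, each round is good with conditional probability at least $1-nM^{-1/2}$.

We analyze the run for as long as all rounds are good. Below, $\xi$ is a standard Gaussian vector in $\mathbb R^d$ independent of the run, and expectations are over $\xi$ alone.

**Step 1: Reducing the missing dimension.** Put $\bar n=\min\{n,\lambda\gamma^{-6}\}$, and note that $\bar n\ge\lambda$. While $h=n-\dim W$ exceeds $\bar n$, query samples of $X=4RP_{W^\perp}\xi$. Let $W'$ be the updated span and $V=W'\cap W^\perp$.

By the Paley–Zygmund inequality, $\|P_{N\cap W^\perp}\xi\|^2\ge h/4$ with probability at least $3/16$. In a good round, this event and $\nabla f(X)\in W'$ hold together with probability at least $1/8$. In that case $\|P_NX\|>R$, and
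$$c_\perp\|P_NX\|\le\langle\nabla f(X),X\rangle\le G\|P_VX\|.$$
Hence $\dim V=\mathbb E\|P_V\xi\|^2\ge\gamma^2h/32$. This stage therefore lasts at most $n$ rounds, and also at most
$$\big\lceil32\gamma^{-2}\log(n/\bar n)\big\rceil\le C\gamma^{-2}\log(1+\gamma^2B)\tag{12}$$
rounds, since $n/\bar n=\max\{1,(\gamma^2B)^3\}$.

**Step 2: The widening probe.** Let $W_0$ be the span after Step 1, and set $s_0=R/(2\sqrt{\bar n})$. Before round $t$ of the second stage, we have spans $W_0\subseteq\dots\subseteq W_t$ and scales $s_0<\dots<s_t$. Write
$$V_j=W_{j+1}\cap W_j^\perp,\qquad m_j=\dim V_j,\qquad n_t=n-\dim W_t,$$
and define
$$Y_t(u)=\sum_{j<t}s_jP_{V_j}\xi+e^us_tP_{W_t^\perp}\xi,\qquad X_t=Y_t(0).$$
If $n_t\ge1$, query $M$ independent copies of $Y_t(U)$, with $U$ uniform on $[0,1/4]$. This determines $W_{t+1}$. Then set
$$\delta_t=\tfrac14\min\{1,\sqrt{\lambda/m_t}\},\qquad s_{t+1}=e^{\delta_t}s_t,$$
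with $\delta_t=1/4$ when $m_t=0$.

The first probe has small mean loss. Since $n_0\le\bar n$, (F3) gives
$$\mathbb E(\|P_NX_0\|-R)_+\le s_0\int_0^\infty e^{-(\sqrt{\bar n}+a)^2/2}\,da\le Re^{-\lambda/2}\le\gamma R.$$
As $f(x)\le c_\perp R+G(\|P_Nx\|-R)_+$, we get
$$\mathbb Ef(X_0)\le2c_\perp R.\tag{13}$$

**Step 3: Widening barely changes the mean loss.** We claim that after a good round $t$,
$$|\mathbb Ef(X_{t+1})-\mathbb Ef(X_t)|\le Gs_{t+1}\sqrt n\,M^{-1/8}.\tag{14}$$
Join $X_t$ to $X_{t+1}$ by the path
$$Z(u)=\sum_{j\le t}s_jP_{V_j}\xi+e^us_tP_{W_{t+1}^\perp}\xi,\qquad0\le u\le\delta_t.$$
Let $P'=P_{N\cap W_{t+1}^\perp}$. Then $\frac d{du}f(Z(u))=\Gamma(Z(u))$, where
$$\Gamma(x)=\langle\nabla f(x),P'x\rangle,\qquad|\Gamma(x)|\le G\|P'x\|\,\mathbf 1\{\nabla f(x)\notin W_{t+1}\}.$$

The laws of $Z(u)$ and $Y_t(u)$ differ only on $V_t$, where their standard deviations are $s_t$ and $e^us_t$. The density $\varrho$ of the first law with respect to the second therefore depends only on the $V_t$ component. A Gaussian integral gives
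$$\mathbb E\,\varrho(Y_t(u))^2=\big(1-(1-e^{-2u})^2\big)^{-m_t/2}\le e^{4m_tu^2}\le M^{1/4}.$$
This cost involves $m_t$ and not the missing dimension $n_t$.

The variables $\varrho(Y_t(u))$ and $P'Y_t(u)$ are independent, and $\mathbb E\|P'Y_t(u)\|^2\le s_{t+1}^2n$. Put $\pi(u)=\mathbb P(\nabla f(Y_t(u))\notin W_{t+1})$. Changing measure and applying Cauchy–Schwarz,
$$\mathbb E|\Gamma(Z(u))|\le GM^{1/8}s_{t+1}\sqrt n\,\sqrt{\pi(u)}.$$
Goodness means $4\int_0^{1/4}\pi\le M^{-1/2}$, so $\int_0^{\delta_t}\sqrt\pi\le M^{-1/4}$. Integrating over $u$ proves (14).

**Step 4: A wide probe of low loss leaves few directions missing.** We prove by induction that $\mathbb Ef(X_t)\le3c_\perp R$. The base case is (13).

Whenever this bound holds, (11) gives $\mathbb E\|P_NX_t\|\le5R$. On the other hand,
$$\mathbb E\|P_NX_t\|\ge s_t\,\mathbb E\|P_{N\cap W_t^\perp}\xi\|\ge s_t\sqrt{n_t}/2.$$
Therefore
$$s_t\sqrt{n_t}\le10R.\tag{15}$$

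Suppose the bound holds through time $t$ and round $t$ is executed. Then $n_t\ge1$, so $s_{t+1}\le13R=26\sqrt{\bar n}\,s_0$. At most $n$ rounds have $m_j\ge1$, and each other round multiplies the scale by $e^{1/4}$. Thus $t+1\le Cn$. Summing (14),
$$\mathbb Ef(X_{t+1})\le2c_\perp R+CGRn^{3/2}M^{-1/8}\le3c_\perp R,$$
by the lower bound on $M$. This closes the induction.

In particular, a run of good rounds ends within $Cn$ rounds. The probability that it meets a bad round is at most $Cn^2M^{-1/2}\le1/n$.

**Step 5: Counting rounds.** Let $L_t=\sum_{j<t}\delta_j$. By (15),
$$n_t\le400\,\bar n\,e^{-2L_t}.$$
Epoch $i$ consists of the executed rounds with $L_t\in[i,i+1)$. Since an executed round has $n_t\ge1$, there are $O(\log n)$ epochs. Within epoch $i$,
$$\sum\delta_t\le\tfrac54,\qquad\sum m_t\le400\,\bar n\,e^{-2i}.$$
At most five of its rounds have $\delta_t=1/4$. Each of the remaining $I_i$ rounds has $m_t\delta_t^2=\lambda/16$. Hölder's inequality over these rounds gives
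$$I_i\,(\lambda/16)^{1/3}=\sum m_t^{1/3}\delta_t^{2/3}\le\big(400\,\bar n\,e^{-2i}\big)^{1/3}(5/4)^{2/3}.$$
Summing over $i$, the second stage takes at most $C(\bar n/\lambda)^{1/3}+C\log n$ rounds.

Both terms have the order of (12). For the first, $(\bar n/\lambda)^{1/3}=\gamma^{-2}\min\{\gamma^2B,1\}$. For the second, $B\ge n^{1/6}$ and concavity give
$$\log n\le6\log(1+B)\le6\gamma^{-2}\log(1+\gamma^2B).$$

On termination $W=N$, so the river is known. The procedure then submits a codeword nearest to the river. This codeword lies in $\mathcal T$ if any codeword does. ∎

### A.4 Proofs of Corollary 2 and Corollary 3

By the law of large numbers and (F1), as $n\to\infty$,
$$\sqrt{n/d}\,\operatorname{dist}(w_{\rm fp},\mathcal Q)=(1+o(1))\sigma,\qquad D(q_0)=(1+o(1))\sigma\tag{16}$$
in probability. We apply Theorem 2 conditionally on $A$, with $\mu=C\Lambda$ from Lemma 1 and $\beta=\alpha^{1/4}\Lambda^{1/2}$. The second term of (4) is then
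$$O\big(\sigma\alpha^{1/4}\Lambda/\gamma\big),\tag{17}$$
with a constant depending on $Q$ and $p$.

**Proof of Corollary 2.** Put $k=\lceil t\rceil$, so that $\theta^k<R/\sigma<\theta^{k-1}$. Choose a fixed $\epsilon\in(0,1/4]$ so small that
$$(1+\epsilon)\theta^k<R/\sigma<(1-\epsilon)\bar\theta^{\,k-1}.$$
The term (17) is $o(\sigma)$. By (16), Theorem 2 with $r=(1+\epsilon)\sigma$ gives $\tau\le k$ for STE with probability tending to one.

Condition (2) holds for large $n$ with $T=k-1$ and $\zeta=1/n$. By (3) and (16), with probability tending to one, no codeword submitted before round $k$ lies in $\mathcal T$. ∎

**Proof of Corollary 3.** Write $x=\gamma^2B$, $\lambda=\log M$ and $b=\log\min\{\sigma/R,1+x\}$. We must show $T^\star\asymp b/\gamma^2$.

*Lower bound.* This part uses only $n\le M\le e^{\sqrt n}$. Suppose first that $x\ge1$. Take $\epsilon=\zeta=1/10$ and $T=\lfloor cb/\gamma^2\rfloor$, with $c\le1/2$ a small absolute constant. Since $\bar\theta\ge e^{-\gamma^2}$,
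$$n\gamma^2\bar\theta^{2T}\ge\lambda B^2xe^{-2cb}\ge\lambda B^2\frac x{1+x}\ge\frac{\lambda B^2}2.$$
Since $b\le x$, we have $T\le cB$. For large $n$, it follows that $T+1\le2cB$ and $\log(10M(T+1))\le3\lambda$. Thus (2) holds when $c$ is small.

By (3) and (16), with probability at least $0.9-o(1)$, every codeword submitted through round $T$ has
$$D(q)\ge0.8\,\sigma e^{-cb}\ge0.8\sqrt{\sigma R}>R.$$
Hence $T^\star\ge T+1\ge cb/\gamma^2$.

If $x<1$, decrease $G$ until $\gamma=B^{-1/2}$. This only shrinks the class of profiles. The preceding case gives $T^\star\ge cB\log2$, and for the original parameters $b/\gamma^2\le B$.

*Upper bound.* Theorem 3 gives $T^\star\le C\gamma^{-2}\log(1+x)$. This is $O(b/\gamma^2)$ if $x\le1$ or $\sigma/R\ge n^{1/20}$.

In the remaining case, $\gamma\ge n^{-1/6}$ and $R\ge\sigma n^{-1/20}$. Since $\alpha\le1/n$, the term (17) is $O(\sigma n^{-1/12}\log n)$, which is at most $R/2$ for large $n$. Theorem 2 with $r=2\sigma$ gives
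$$T^\star\le\lceil2\gamma^{-2}\log(4\sigma/R)\rceil\le C\gamma^{-2}\log(\sigma/R).$$
The smaller of the two upper bounds is $O(b/\gamma^2)$. ∎
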